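# Width Selection in $L_2$-regularized Matrix Networks: Missing Plateaus and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fully-connected ReLU network with $L_2$ regularization, the optimal loss on $N$ datapoints stops improving once the width reaches $N(N+1)$. We show that this sparsity effect can disappear when the hidden representations are matrices, although the network is still homogeneous and the penalty is unchanged. With the entrywise ReLU and layers $Z\mapsto WZW^T$, there is a single datapoint on which every additional neuron strictly lowers the loss. On one fixed finite set of inputs, it is undecidable whether the loss ever reaches a plateau.

Our main result concerns the ReLU applied to eigenvalues. To every Turing machine we associate a finite regression dataset. If the machine runs forever, the zero network is the unique global minimum at every width. If it halts, all global minima of large width and depth $L$ have relative squared error below $(L-1)^{-2}$. Hence the width at which learning starts has no computable bound in $N$. The optimal loss cannot be computed to within a constant either, even for $L=2$, where it is the value of a finite-dimensional convex program. We also show that these networks fit every Boolean function of $d$ bits with squared norm $O(d^2)$.

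## 1 Introduction

A common justification for training very wide networks is that weight decay takes care of the excess: the regularized optimum uses the neurons it needs and discards the others.

For fully-connected networks this is a theorem. Jacot, Golikov, Hongler and Gabriel [1] rewrote the regularized loss in terms of the covariances of the hidden representations. They deduced that the optimal loss reaches a *plateau* by width $N(N+1)$, at any depth and for any cost. Related representer theorems cover shallow networks [2], multi-output layers [3] and deep function spaces [4, 5]. Training at unlimited width is thus a finite problem. It can be a copositive program [6], but it is decidable. Moreover, the norm controls generalization independently of the width [7, 8].

These results can suggest that homogeneity and an $L_2$ penalty are what make a network select its own width. In this paper we test that explanation on networks whose hidden representations are matrices. Such networks are built from bilinear layers $Z\mapsto WZW^T$ and from functions of the eigenvalues [9, 10, 11].

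Our starting point is the link found in [1] between ReLU layers and completely positive matrices. If the ReLU acts on eigenvalues, Gram matrices of non-negative vectors become Gram matrices of positive semidefinite matrices. These describe quantum correlations [12], which form a set that is not closed [13] and cannot be approximated by any algorithm [14].

Earlier negative results for training have other causes, such as weights diverging at a fixed width [15] or data known only approximately [16]. Here the data are rational, and at every fixed width a minimizer exists and can be computed. The difficulty lies entirely in the choice of the width.

### 1.1 Contributions

1. For bilinear layers with the entrywise ReLU, we compute the representation cost of one datapoint at every width $n$ and depth $L$. It equals $L\,(2n\tan\frac{\pi}{2n})^{1/L}$, so there is no plateau (Theorem 1).
2. For the same networks with $L=2$, fixed inputs and convex quadratic costs, the existence of a plateau is undecidable (Theorem 3).
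3. For the ReLU on eigenvalues and the squared error, it is undecidable at every depth whether any width improves on the zero network (Theorem 5). The gap is a constant, so even approximate width bounds are uncomputable (Corollary 7).
4. For the ReLU on eigenvalues, two-layer networks of squared norm $29d^2$ shatter the $d$-dimensional hypercube (Proposition 8).

Theorem 3 uses the unsolvability of Hilbert's tenth problem [17], and Theorem 5 uses $\mathrm{MIP}^*=\mathrm{RE}$ [14].

## 2 Setup

We write $\sigma(x)=\max\{0,x\}$ and $\|\cdot\|$ for the Frobenius norm. Networks have depth $L\ge2$, weights $\mathbf W=(W_1,\dots,W_L)$ and no biases. We consider two architectures.

**Kronecker networks.** The input $X$ is a square matrix and
$$Z_1=W_1XW_1^T,\qquad Z_\ell=W_\ell\,\sigma(Z_{\ell-1})\,W_\ell^T,\qquad f(X)=Z_L,$$
where $\sigma$ acts entrywise. At width $n$ the hidden representations are $n\times n$. This is an ordinary ReLU network with weight matrices $W_\ell\otimes W_\ell$. We call the rows of $W_\ell$ neurons.

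**Spectral networks.** Let $\mathbb S^n$ be the Euclidean space of real symmetric $n\times n$ matrices. For $Z\in\mathbb S^n$, let $Z_+$ be obtained by applying $\sigma$ to the eigenvalues. Put $Z_-=(-Z)_+$ and $|Z|=Z_++Z_-$, so that $Z=Z_+-Z_-$ and $\langle Z_+,Z_-\rangle=0$. The input $x$ is a vector and
$$Z_1=W_1x,\qquad Z_\ell=W_\ell\,(Z_{\ell-1})_+,\qquad f(x)=Z_L\in\mathbb R .$$
At width $n$ the hidden representations lie in $\mathbb S^n$, and the $W_\ell$ are arbitrary linear maps. Diagonal hidden representations give back the usual ReLU network.

### 2.1 Regularized Loss and Plateau

Given $\lambda>0$ and a continuous cost $C\ge0$ of the outputs on the training set, the loss is
$$\mathcal L_\lambda(\mathbf W)=C+\lambda\|\mathbf W\|^2,\qquad \|\mathbf W\|^2=\sum_\ell\|W_\ell\|^2 .$$
Its minimum at width $n$ exists, and we denote it by $\mathcal L^*_n$. Padding with zeros shows that $\mathcal L_n^*$ is non-increasing, so it has a limit $\mathcal L^*_\infty$. We say that there is a *plateau* if $\mathcal L_n^*=\mathcal L_\infty^*$ for some $n$. The least such $n$ is its *start*.

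Let $P(\mathbf W)=\prod_\ell\|W_\ell\|$. Then
$$\|\mathbf W\|^2\ge L\,P(\mathbf W)^{2/L}.\tag{1}$$
By homogeneity, the layers can be rescaled to give equality without changing $f$ or $P$.

## 3 Entrywise ReLU: Neurons that Interact in Pairs

The plateau of [1] comes from Carathéodory's theorem, which applies because each neuron contributes additively. A two-layer Kronecker network with incoming weights $a_i$ and outgoing weights $b_i$ instead computes
$$f(X)=\sum_{i,j}b_i\,\sigma(a_i^TXa_j)\,b_j^T,\tag{2}$$
which is quadratic in the distribution of the neurons.

### 3.1 Repulsion: no plateau on a single datapoint

**Theorem 1.** *Consider Kronecker networks with scalar output and width $n\ge2$, and let $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then*
$$R_n:=\min\{\|\mathbf W\|^2:f(J)=1\}=L\Big(2n\tan\frac{\pi}{2n}\Big)^{1/L}.$$
*For $C=(f(J)-1)^2$ and $0<\lambda<\frac1{2L}$, the sequence $\mathcal L_n^*$ is strictly decreasing and $\mathcal L^*_n-\mathcal L_\infty^*=\Theta(n^{-2})$.*

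*Proof.* Let $a_i\in\mathbb R^2$ be the rows of $W_1$. Let $b^T$ be the product $W_L\cdots W_2$ after replacing every entry of every factor by its absolute value. With $u_i=b_ia_i$,
$$|f(J)|\le b^T\sigma(W_1JW_1^T)\,b=\sum_{i<j}|\det(u_i,u_j)| .$$
The right side is the area of the Minkowski sum of the segments $[0,u_i]$. This polygon has at most $2n$ sides and perimeter $2\sum_i\|u_i\|\le2P(\mathbf W)$. The isoperimetric inequality for polygons gives
$$|f(J)|\le \frac{P(\mathbf W)^2}{2n\tan\frac\pi{2n}}.$$
Equality holds if the $a_i$ are unit vectors at angles $\pi i/n$, $W_2$ is a row of ones, and later layers are $1\times1$ with weight one. Together with (1), this gives $R_n$.

It follows that $\mathcal L_n^*=\min_{y\ge0}\,(y-1)^2+\lambda R_ny^{1/L}$. Since $\lambda R_n\le2\lambda L<1$, the minimizers $y$ lie in a compact subinterval of $(0,1]$ that does not depend on $n$. Differences between values of $\mathcal L_n^*$ are therefore comparable to differences between values of $R_n$. Finally, $R_n$ decreases strictly to $L\pi^{1/L}$, at rate $n^{-2}$. ∎

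The neurons repel each other. They form a regular polygon, while the optimum over all widths would be a disk.

### 3.2 Integers: the plateau is undecidable

Pair interactions can also force a real parameter to be the inverse of an integer.

**Lemma 2.** *Let $h\in[0,1]$, and let $\xi,\xi'$ be i.i.d. with finitely many values, all in $[0,1-h]$. Suppose that*
$$\mathbb E\,\sigma(h-|\xi-\xi'|)=h^2,\qquad \mathbb E|\xi-\xi'|=4\operatorname{Var}\xi=\frac{1-h^2}3.\tag{3}$$
*Then $h=1/k$ for a positive integer $k$, and $\xi$ takes at least $k$ values. Conversely, if $h=1/k$, the uniform law on $\{0,h,\dots,1-h\}$ satisfies (3).*

*Proof.* Let $Q$ be the quantile function of $\xi$. By Cauchy–Schwarz,
$$\mathbb E|\xi-\xi'|=2\int_0^1(2u-1)\,(Q(u)-\mathbb E\xi)\,du\le 2\sqrt{\operatorname{Var}\xi/3}.$$
If $h=0$, then (3) makes this an equality, so $Q$ is affine and non-constant. This is impossible for a step function. Hence $h>0$.

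The function $w(t)=\mathbb P(\xi\le t<\xi+h)$ vanishes outside $[0,1]$. It satisfies $\int w=h$ and $\int w^2=\mathbb E\,\sigma(h-|\xi-\xi'|)=h^2$. Thus $w=h$ almost everywhere on $[0,1]$. Since $\sum_{j\in\mathbb Z}w(t+jh)=1$ for all $t$, the number $1/h$ is an integer. Also, no atom of $\xi$ has mass above $h$. The converse is a direct computation. ∎

**Theorem 3.** *Let $0<\lambda<\frac12$. There are fixed integer matrices $X_1,\dots,X_N$, and an algorithm mapping each Turing machine $M$ to a rational convex quadratic cost $C_M$ of $f(X_1),\dots,f(X_N)$, such that two-layer Kronecker networks have a plateau if and only if $M$ halts. For halting machines, the start of the plateau is not bounded by any computable function of $M$.*

The proof is in Appendix A. The penalty turns the neurons into a probability distribution, Lemma 2 extracts integers from it, and one more term of the cost imposes a Diophantine equation. The passage from an extremal inequality to Hilbert's tenth problem is inspired by the work of Hatami and Norin on graph densities [18].

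### 3.3 What remains of sparsity

An approximate plateau survives, by the usual sampling argument.

**Proposition 4.** *For two-layer Kronecker networks and a quadratic cost, $\mathcal L_n^*-\mathcal L_\infty^*=O(1/n)$, with a constant computable from the inputs, the cost and $\lambda$.*

*Proof.* Take a network (2) with loss at most $C(0)$, so that $m=\sum_i\|a_i\|\|b_i\|\le C(0)/(2\lambda)$. We may assume $m>0$. Draw $n$ neurons independently with probabilities $\|a_i\|\|b_i\|/m$, and rescale both vectors of each to norm $\sqrt{m/n}$. The penalty does not increase. Each new output is an average of $n^2$ bounded terms. Those with $i\ne j$ have the old output as their mean, and terms with disjoint pairs of indices are independent. The bias and variance are therefore $O(1/n)$, and so is the expected increase of the cost. ∎

The sharing of weights between rows and columns matters. If they have separate weights, a two-layer network has an exact plateau, since Carathéodory's theorem applies to each side in turn.

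## 4 Spectral ReLU: Learning Starts at an Uncomputable Width

For spectral networks, the covariance reformulation of [1] still holds. The pairs
$$K_{ij}=\langle Z_i,Z_j\rangle,\qquad K^\sigma_{ij}=\langle (Z_i)_+,(Z_j)_+\rangle,$$
with $Z_1,\dots,Z_N$ symmetric of any common size, form a convex cone, since block-diagonal sums add covariances. For $L=2$ and a convex cost, training over all widths is thus a convex problem in $O(N^2)$ variables. Carathéodory's theorem bounds the number of blocks, but not their size. We show that no computable bound on the size exists.

### 4.1 Undecidability with a constant gap

We use the relative squared error $C=\sum_i(f(x_i)-y_i)^2/\sum_iy_i^2$, so the zero network has loss $1$. Put
$$\kappa_L=\sup_{t>0}\,t^{1-2/L}(2-t),\qquad \lambda_L=\frac{\kappa_L}{L\,7^{1/L}} .$$

**Theorem 5.** *There are an absolute constant $c\in(0,1)$ and an algorithm mapping each Turing machine $M$ to a finite rational dataset $(x_i,y_i)$ with scalar labels, such that the following holds for spectral networks of every depth $L\ge2$, whenever $(1-c)^{2/L}\lambda_L<\lambda<\lambda_L$.*

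1. *If $M$ does not halt, then $\mathbf W=0$ is the unique global minimum at every width.*
2. *If $M$ halts, then at all large enough widths, every global minimum satisfies $f(x_i)=t\,y_i$ for all $i$, with $\frac{L-2}{L-1}<t<1$. In particular $C<(L-1)^{-2}$.*

The theorem rests on a gap for the correlation $t(f)=\sum_iy_if(x_i)/\sum_iy_i^2$.

**Proposition 6.** *There are an absolute constant $c\in(0,1)$ and an algorithm mapping $M$ to a rational dataset such that, at every depth $L\ge 2$:*

- *(a) Every spectral network satisfies $t(f)\le P(\mathbf W)/\sqrt7$.*
- *(b) If $M$ halts, some network with $P(\mathbf W)=\sqrt7$ fits the data exactly.*
- *(c) If $M$ does not halt, every network satisfies $t(f)\le(1-c)P(\mathbf W)/\sqrt7$.*

The proof is in Appendix B. A network that nearly attains (a) must give almost the same absolute value $|Z|\approx\rho$ to most of its first-layer pre-activations. We read $\rho$ as an entangled state and the signs of the pre-activations as measurements. Linear dependencies between the inputs then force these measurements to win a nonlocal game.

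*Proof of Theorem 5.* Write $t=t(f)$. We have $C\ge(1-t)^2$, with equality if and only if $f(x_i)=ty_i$ for all $i$. In particular, a non-zero $\mathbf W$ with $t\le0$ has loss above $1$. Let $p=2/L$ and $\kappa=\lambda L7^{1/L}$, so that $(1-c)^p\kappa_L<\kappa<\kappa_L$.

Suppose $M$ does not halt and $t>0$. By (1) and (c),
$$\mathcal L_\lambda\ge(1-t)^2+\kappa(1-c)^{-p}t^p>(1-t)^2+\kappa_Lt^p\ge1 .$$

Suppose $M$ halts. By (1) and (a), $\mathcal L_\lambda\ge\phi(t):=(1-t)^2+\kappa t^p$ for $t\ge0$. Rescaling the network of (b) gives equality for each such $t$. At large widths, every global minimum therefore has $f(x_i)=ty_i$, where $t$ minimizes $\phi$.

Since $\kappa<\kappa_L$, we have $\phi(t)<1$. Hence $t>0$ and $\kappa t^p<2t-t^2$. The condition $\phi'(t)=0$ now gives
$$0<2t(1-t)=p\kappa t^p<p\,(2t-t^2),$$
which means $\frac{L-2}{L-1}<t<1$. ∎

**Corollary 7.** *Fix $L\ge2$ and a rational $\lambda$ as in Theorem 5.*

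1. *For every computable $g:\mathbb N\to\mathbb N$, there is a dataset of some size $N$ on which zero is the unique global minimum at all widths $n\le g(N)$, while all global minima of large width have $C<(L-1)^{-2}$.*
2. *For some $\varepsilon>0$, no algorithm computes $\mathcal L_\infty^*$ to within $\varepsilon$ on all rational datasets.*

*Proof.* At a fixed width the loss is semialgebraic, so by Tarski's theorem one can decide whether zero is its unique minimum. If the first claim failed, this test at width $g(N)$ would decide whether $M$ halts. For the second, $\mathcal L_\infty^*=1$ if $M$ does not halt. Otherwise $\mathcal L^*_\infty=\min\phi<1$, a number independent of $M$. ∎

The optimal loss can thus be exactly flat over a range of widths that exceeds any computable bound, and then drop by a constant.

### 4.2 The norm does not control capacity

Large widths also defeat norm-based generalization bounds.

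**Proposition 8.** *Every function $\{\pm1\}^d\to\{\pm1\}$ is computed exactly, on the inputs $(1,x)$, by a two-layer spectral network with $\|\mathbf W\|^2\le29d^2$.*

The proof is in Appendix C. This class has VC dimension at least $2^d$, so it has no distribution-free sample complexity bound that is polynomial in the norm and the dimension and independent of the width. For ordinary two-layer ReLU networks, the Rademacher bound of [7] shows that some labelings need $\|\mathbf W\|^2=\Omega(\sqrt{2^d/d})$. Exponential capacity was previously known for specially constructed Lipschitz non-linearities [19].

## 5 Conclusion

Homogeneity and an $L_2$ penalty are not enough for a network to select a finite width. When neurons contribute additively, the plateau starts by $N(N+1)$ [1]. When they interact in pairs, it may be missing and its existence is undecidable, although two-layer networks still approach the optimum at rate $1/n$. When the ReLU acts on eigenvalues, no computable width guarantees even a fixed accuracy.

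These are worst-case results, for constructed datasets and networks without biases. Theorems 1 and 5 use the squared error, whereas the quadratic cost in Theorem 3 couples different datapoints. We do not know whether deep networks with separate row and column weights always have a plateau.

## References

[1] A. Jacot, E. Golikov, C. Hongler, F. Gabriel. Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity. NeurIPS, 2022.

[2] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[3] J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. JMLR, 2024.

[4] G. Ongie, R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954.

[5] J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

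[6] A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs. ICLR, 2021.

[7] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[8] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[9] Z. Huang, L. Van Gool. A Riemannian network for SPD matrix learning. AAAI, 2017.

[10] J. Gao, Y. Guo, Z. Wang. Matrix neural networks. ISNN, 2017.

[11] P. Cook, D. Jammooa, M. Hjorth-Jensen, D. D. Lee, D. Lee. Parametric matrix models. Nature Communications, 2025.

[12] M. Laurent, T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. SIAM J. Optim., 2015.

[13] W. Slofstra. The set of quantum correlations is not closed. Forum of Mathematics, Pi, 2019.

[14] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383.

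[15] L.-H. Lim, M. Michałek, Y. Qi. Best $k$-layer neural network approximations. arXiv:1907.01507.

[16] M. Colbrook, V. Antun, A. Hansen. The difficulty of computing stable and accurate neural networks. PNAS, 2022.

[17] Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[18] H. Hatami, S. Norin. Undecidability of linear inequalities in graph homomorphism densities. J. Amer. Math. Soc., 2011.

[19] R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.

[20] K. Mastel, W. Slofstra. Two prover perfect zero knowledge for MIP\*. STOC, 2024.

[21] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[22] A. Taller, T. Vidick. Approximating the quantum value of an LCS game is RE-hard. Preprint, 2025.

[23] J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. Theory of Computing, 2017.

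[24] A. Potechin. A note on amortized branching program complexity. CCC, 2017.

---

# Appendix

Section A proves Theorem 3, Section B proves Proposition 6, and Section C proves Proposition 8.

## A Undecidability of the Plateau

Identify Turing machines with their code numbers. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is a fixed integer polynomial
$$\Phi(M,k_1,\dots,k_m)=\sum_\alpha c_\alpha(M)\,k^\alpha$$
that has a root $k$ in positive integers if and only if $M$ halts. Let $D$ exceed its degree in each $k_j$.

We use inputs and outputs of size $p\times p$, where $p=(D+1)^m+m$. A vector $z\in\mathbb R^p$ has coordinates $z_\alpha$ for $\alpha\in\{0,\dots,D\}^m$, and $\xi_1,\dots,\xi_m$. Let $\delta_j$ be the $j$-th unit multi-index, and put $h_j=z_{\delta_j}$.

Write $A=W_1$, $B=W_2$ and $G=BA$. Since $f(X)-f(-X)=GXG^T$, every quadratic form in the entries of $G$ is a linear function of the outputs on the inputs $\pm e_re_s^T$. The cost will be
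$$C_M=\big((\operatorname{Tr}G)^2-1\big)^2+\sum_\nu\Lambda_\nu^2,$$
where the $\Lambda_\nu$ are finitely many linear functions of the outputs, chosen below. It is a convex quadratic function of the outputs.

**Lower bound.** We have $\|A\|^2+\|B\|^2\ge2|\operatorname{Tr}G|$, with equality if and only if $B=\pm A^T$. Hence
$$\mathcal L_\lambda\ge\mathcal L_0:=\min_{r\ge0}\,(r^2-1)^2+2\lambda r .$$
As $\lambda<\frac12$, the minimum is not attained at $r=0$. Fix a minimizer $r_*>0$. Replacing $B$ by $-B$ does not change the loss, and the conditions $\Lambda_\nu=0$ are invariant under scaling. So $\mathcal L_n^*=\mathcal L_0$ if and only if some $A\ne0$ with $n$ rows satisfies all the conditions $\Lambda_\nu=0$ with $B=A^T$. We now describe these conditions for $B=A^T$, writing $a_i$ for the rows of $A$.

**Signs.** Let $U$ be the set of the linear forms $z_\alpha$, $\xi_j$, $z_0-z_\alpha$ and $z_0-h_j-\xi_j$, viewed as vectors. For all $u,v\in U$ we impose
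$$0=u^Tf(-uv^T)\,v=-\sum_{i,i'}\sigma\big(-(u^Ta_i)(v^Ta_{i'})\big)^2 .$$
These conditions say that the numbers $u^Ta_i$ are all non-negative or all non-positive. Replacing $(A,B)$ by $(-A,-B)$ if necessary, we take them non-negative. Every non-zero row then has $a_{i,0}>0$.

Let $z$ be the random vector equal to $a_i/a_{i,0}$ with probability $a_{i,0}^2/G_{00}$, and let $z'$ be an independent copy. Then $z_0=1$, $h_j\in[0,1]$, $\xi_j\in[0,1-h_j]$, and
$$G=G_{00}\,\mathbb E[zz^T],\qquad f(X)_{00}=G_{00}^2\,\mathbb E\,\sigma(z^TXz').\tag{4}$$

**Arithmetic.** The remaining conditions are:

1. $\mathbb Ez_\alpha^2=(\mathbb Ez_\alpha)^2$ for all $\alpha$, and $\mathbb Ez_{\alpha+\delta_j}=\mathbb Ez_\alpha\,\mathbb Eh_j$ whenever $\alpha_j<D$. Equivalently, $h$ is deterministic and $z_\alpha=h^\alpha$.
2. The identities (3) hold for each pair $(h_j,\xi_j)$.
3. $\sum_\alpha c_\alpha(M)\,\mathbb Ez_{D\mathbf 1-\alpha}=0$.

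By (4), each of these, multiplied by $G_{00}^2$, is the vanishing of a linear function of the outputs. For the second group, use
$$\sigma(h-|s|)=\sigma(s+h)-2\sigma(s)+\sigma(s-h),\qquad\mathbb E|\xi-\xi'|=2\,\mathbb E\,\sigma(\xi-\xi'),$$
and take as inputs the matrices of the bilinear forms $(\xi_j+\theta h_j)z_0'-z_0\xi_j'$ with $\theta\in\{-1,0,1\}$. None of the inputs depends on $M$.

**Conclusion.** Suppose $\mathcal L_n^*=\mathcal L_0$. By Lemma 2, $h_j=1/k_j$ for positive integers $k_j\le n$. The third condition reads $\prod_jh_j^D\cdot\Phi(M,k)=0$, so $M$ halts.

Conversely, take any positive integers $k_j$. Let $h_j=1/k_j$ and $z_\alpha=h^\alpha$, and let the $\xi_j$ be independent and uniform on $\{0,h_j,\dots,1-h_j\}$. Give $A$ one row $\sqrt{\mathbb P(z)}\,z$ for each value of $z$, set $B=A^T$, and rescale so that $\operatorname{Tr}G=r_*$. All conditions except possibly the third hold, and $G_{00}\le r_*$. The loss is therefore at most
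$$\mathcal L_0+r_*^4\Big(\sum_\alpha c_\alpha(M)\,h^{D\mathbf 1-\alpha}\Big)^2 .$$
This equals $\mathcal L_0$ if $\Phi(M,k)=0$. For every $M$, it tends to $\mathcal L_0$ as all $k_j\to\infty$.

Thus $\mathcal L_\infty^*=\mathcal L_0$, and this value is attained if and only if $M$ halts. A computable bound on the start of the plateau would bound a root $k$, and so would decide halting. ∎

## B The Correlation Gap

The reduction encodes answers by random signs and decodes them by Fourier coefficients. This is Håstad's long-code method [21], which has also been used for entangled provers [22]. Tests based on absolute values of matrices appear in [23].

### B.1 Nonlocal games

A game consists of a rational distribution $\nu$ on finitely many pairs of questions $(q,q')$, a finite answer set $\mathcal A$, and sets $\operatorname{Acc}(q,q')\subset\mathcal A^2$ of accepted answers.

A strategy consists of a unit vector $\psi\in\mathbb C^n\otimes\mathbb C^n$ and positive semidefinite matrices $E_{q,a},E'_{q',b}$ with $\sum_aE_{q,a}=\sum_bE'_{q',b}=I$. Its value is
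$$\mathbb E_{(q,q')\sim\nu}\sum_{(a,b)\in\operatorname{Acc}(q,q')}\langle\psi,(E_{q,a}\otimes E'_{q',b})\psi\rangle .$$

**Theorem** (Ji, Natarajan, Vidick, Wright and Yuen [14]). *There is an algorithm mapping each Turing machine $M$ to a game with the following properties.*

- *If $M$ does not halt, every strategy has value at most $\frac12$.*
- *If $M$ halts, there are orthogonal projections $Q_{q,a},Q'_{q',b}$ on one finite-dimensional space, with $\sum_aQ_{q,a}=\sum_bQ'_{q',b}=I$. Whenever $\nu(q,q')>0$, each $Q_{q,a}$ commutes with each $Q'_{q',b}$, and $Q_{q,a}Q'_{q',b}=0$ for $(a,b)\notin\operatorname{Acc}(q,q')$.*

The second item is the perfect "projective, consistent and commuting" strategy of [14], restricted to the support of its state. It is also called a perfect oracularizable synchronous strategy [20]. Identifying $\mathbb C$ with $\mathbb R^2$, we take these projections to be real.

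### B.2 The dataset

Let $\Omega$ be a finite list of tuples $\omega=(q,q',s,s')$ such that, for a uniform element of the list, $(q,q')\sim\nu$ and $s,s'\in\{\pm1\}^{\mathcal A}$ are uniform and independent of each other and of $(q,q')$. By repeating the list, we make $|\Omega|$ a perfect square.

Each $\omega$ has seven *tests* $k$, named $0$, $A$, $B$ and $(\epsilon,\epsilon')\in\{\pm1\}^2$. Let $V\subset\mathbb R^{7|\Omega|}$ be the subspace of vectors of the form
$$
\begin{gathered}
z_{\omega,0}=g_0,\qquad z_{\omega,A}=g^A_{q,s},\qquad z_{\omega,B}=g^B_{q',s'},\\
z_{\omega,(\epsilon,\epsilon')}=\tfrac12\big(-g_0+\epsilon z_{\omega,A}+\epsilon'z_{\omega,B}+\epsilon\epsilon'u_\omega\big),\qquad
u_\omega=\sum_{(a,b)\in\operatorname{Acc}(q,q')}s_as'_b\,g_{q,q',a,b},
\end{gathered}\tag{5}
$$
where the $g$'s are arbitrary reals. The orthogonal projection $\Pi$ onto $V$ is a computable rational matrix. Put $x_{\omega,k}=\sqrt{|\Omega|}\,\Pi e_{\omega,k}$.

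For any first layer $W_1$, the matrices $Z_{\omega,k}=W_1x_{\omega,k}$ have the form (5), with symmetric matrices $G$ and $U_\omega$ in place of $g$ and $u_\omega$. This follows by considering one matrix entry at a time. Moreover,
$$\mathbb E_\omega\sum_k\|Z_{\omega,k}\|^2=\|W_1\Pi\|^2\le\|W_1\|^2 .\tag{6}$$
Conversely, every family of the form (5) is obtained, with equality in (6), by setting $W_1e_{\omega,k}=Z_{\omega,k}/\sqrt{|\Omega|}$.

For each $\omega$, the dataset contains the following points.

| Input | Label | Copies of each |
|---|---|---|
| $x_{\omega,0}$ | $1$ | $3$ |
| $\pm x_{\omega,A},\ \pm x_{\omega,B}$ | $1/2$ | $6$ |
| $x_{\omega,(\epsilon,\epsilon')}$ | $1/4$ | $12$ |
| $-x_{\omega,(\epsilon,\epsilon')}$ | $3/4$ | $4$ |

In every row, the label times the number of copies is $3$. Hence $\sum_iy_i^2=21|\Omega|$, and
$$t(f)=\frac17\,\mathbb E_\omega\Big[f(x_{\omega,0})+\sum_{k\ne0}\big(f(x_{\omega,k})+f(-x_{\omega,k})\big)\Big].\tag{7}$$

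### B.3 Proof of (a)

The claim is trivial if $P(\mathbf W)=0$. Otherwise, by homogeneity, assume $\|W_1\|^2=7$ and $\|W_\ell\|=1$ for $\ell\ge2$. We must show $t(f)\le1$.

Later layers do not increase norms, so $|f(x)|\le\|W_2(W_1x)_+\|$. For $Z=Z_{\omega,k}$, define
$$r_{\omega,0}=\|W_2Z_+\|,\qquad r_{\omega,k}=\|W_2Z_+\|+\|W_2Z_-\|\quad(k\ne0).$$
Since $Z_+\perp Z_-$, the Cauchy–Schwarz and Bessel inequalities give $r_{\omega,k}\le\|W_2\|\,\|Z\|=\|Z\|$. Averaging uniformly over $(\omega,k)$ and using (6) and (7),
$$t(f)\le\mathbb E\,r\le\mathbb E\|Z\|\le(\mathbb E\|Z\|^2)^{1/2}\le1 .\tag{8}$$

### B.4 Proof of (b)

Let $S=\operatorname{diag}(1,1,-1,-1)$ and $S'=\operatorname{diag}(1,-1,1,-1)$. Define the symmetric involutions
$$O_A=\sum_as_aQ_{q,a}\otimes S,\qquad O_B=\sum_bs'_bQ'_{q',b}\otimes S',$$
and let $n$ be their size. In (5), take $G_0$, $G^A_{q,s}$, $G^B_{q',s'}$ and $G_{q,q',a,b}$ to be $n^{-1/2}$ times
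$$I,\qquad O_A,\qquad O_B,\qquad Q_{q,a}Q'_{q',b}\otimes SS',$$
respectively. The products for rejected answers vanish, so $\sqrt n\,U_\omega=O_AO_B$, and
$$\sqrt n\,Z_{\omega,(\epsilon,\epsilon')}=2\cdot\frac{I+\epsilon O_A}2\cdot\frac{I+\epsilon'O_B}2-I .$$
As $O_A$ and $O_B$ commute, every $\sqrt n\,Z_{\omega,k}$ is an involution. Hence $\|W_1\|^2=7$.

The matrices $O_A$, $O_B$ and $O_AO_B$ have trace zero. The fraction of positive eigenvalues of $Z_{\omega,k}$ is therefore $1$ for $k=0$, $\frac12$ for $k=A,B$, and $\frac14$ for the other tests. The unit-norm map $W_2H=n^{-1/2}\operatorname{Tr}H$ returns this fraction on $(Z_{\omega,k})_+$, and the complementary fraction on $(Z_{\omega,k})_-$. So it returns the labels. These are positive, and further $1\times1$ layers of weight one preserve them.

### B.5 Proof of (c)

Normalize as in B.3, and suppose $t(f)\ge1-\eta$. Below, $o(1)$ denotes a quantity bounded by a function of $\eta$ alone that tends to $0$ with $\eta$. Constants in $O(\cdot)$ are absolute. We construct a strategy of value $1-o(1)$.

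**Step 1: a common absolute value.** By (8) and $r\le\|Z\|$,
$$\mathbb E(r-1)^2\le2\eta,\qquad\mathbb E(\|Z\|-1)^2\le2\eta .$$
The matrix $Z_0=Z_{\omega,0}$ does not depend on $\omega$, and has weight $\frac17$ in these averages. Hence the three numbers
$$\|W_2(Z_0)_+\|\le\|(Z_0)_+\|\le\|Z_0\|$$
are all $1+o(1)$. Put $\rho=(Z_0)_+/\|(Z_0)_+\|$. Then $\|Z_0-\rho\|=o(1)$ and $\|W_2\rho\|=1-o(1)$.

Since $\|W_2\|=1$, the restriction of $W_2$ to $\rho^\perp$ has norm $o(1)$. For $H\succeq0$ this gives $\|W_2H\|\le\langle\rho,H\rangle+o(1)\|H\|$. Thus $r\le\langle\rho,|Z|\rangle+o(1)\|Z\|$, and by (8),
$$\mathbb E\,\big\||Z|-\rho\big\|^2\le2-2\,\mathbb E\langle\rho,|Z|\rangle=o(1).$$

Let $O_{\omega,k}=\operatorname{sign}Z_{\omega,k}$, with $\operatorname{sign}0=1$. This is a symmetric orthogonal matrix with $Z_{\omega,k}=O_{\omega,k}|Z_{\omega,k}|$. So
$$\delta_\omega:=\max\Big\{\|Z_0-\rho\|,\ \max_{k\ne0}\|Z_{\omega,k}-O_{\omega,k}\,\rho\|\Big\}$$
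satisfies $\mathbb E\,\delta_\omega^2=o(1)$.

**Step 2: the linear relations force a product.** Fix $\omega$ and drop it from the notation. We claim that
$$\|U-O_A\rho\,O_B\|=O(\delta+\sqrt\delta).\tag{9}$$
Let $k,l$ range over the four pairs $k=(\epsilon_k,\epsilon'_k)$, and put $T_k=(Z_k+Z_0)/2$. By (5),
$$\sum_kT_k=Z_0,\quad\sum_k\epsilon_kT_k=Z_A,\quad\sum_k\epsilon'_kT_k=Z_B,\quad\sum_k\epsilon_k\epsilon_k'T_k=U .$$

Write $\approx$ for a difference of norm $O(\delta)$. The projections $H_k=(I+O_k)/2$ satisfy $T_k\approx H_k\rho$. Transposing gives $T_k\approx\rho H_k$, and likewise $Z_B\approx\rho\,O_B$. Consequently
$$H_k\rho H_k\approx H_kT_k\approx H_k\rho\approx T_k\tag{10}$$
and
$$O_A\rho\,O_B\approx\sum_k\epsilon_kH_k\rho\,O_B\approx\sum_k\epsilon_kH_kZ_B\approx\sum_{k,l}\epsilon_k\epsilon'_l\,H_k\rho H_l .\tag{11}$$

It remains to bound the terms with $k\ne l$. Both $\sum_kH_k\rho$ and $\sum_l\rho H_l$ are $\approx\rho$ and have norm at most $4$. Therefore
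$$\sum_{k,l}\|H_k\rho H_l\|^2=\Big\langle\sum_kH_k\rho,\sum_l\rho H_l\Big\rangle=1+O(\delta).$$
By (10), the diagonal terms alone give
$$\sum_k\|H_k\rho H_k\|^2=\sum_k\langle H_k\rho,\rho\rangle+O(\delta)=1+O(\delta).$$
So $\|H_k\rho H_l\|=O(\sqrt\delta)$ for $k\ne l$. Inserting this and (10) into (11) proves (9).

**Step 3: decoding.** By (5), $O_A$ depends only on $(q,s)$, and $O_B$ only on $(q',s')$. Define the symmetric matrices
$$F_{q,a}=\mathbb E_s[s_aO_A],\qquad F'_{q',b}=\mathbb E_{s'}[s'_bO_B].$$
Bessel's inequality gives $\sum_aF_{q,a}^2\preceq I$ and $\sum_b(F'_{q',b})^2\preceq I$. Take $E_{q,a}=F_{q,a}^2$ and $E'_{q',b}=(F'_{q',b})^2$, adding the positive semidefinite remainders to one arbitrary answer. Let $\psi=\sum_{i,j}\rho_{ij}\,e_i\otimes e_j$. The answers $(a,b)$ then have probability at least $\|F_{q,a}\,\rho\,F'_{q',b}\|^2$.

Fix $(q,q')$. The function $(s,s')\mapsto O_A\rho\,O_B$ has $L^2$ norm one, and its Fourier coefficient at $s_as'_b$ is $F_{q,a}\,\rho\,F'_{q',b}$. By (5), the Fourier expansion of $U$ contains only characters $s_as'_b$ with $(a,b)$ accepted. Orthogonal projection onto these characters gives
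$$\sum_{(a,b)\in\operatorname{Acc}(q,q')}\|F_{q,a}\,\rho\,F'_{q',b}\|^2\ge1-\mathbb E_{s,s'}\|U-O_A\rho\,O_B\|^2 .$$
Averaging over the questions and using (9), the strategy has value at least $1-O(\mathbb E\delta^2+\mathbb E\delta)=1-o(1)$.

For a small absolute constant $\eta=c$, this value exceeds $\frac12$, which is impossible if $M$ does not halt. ∎

## C Fitting All Boolean Functions

Write the target as $(-1)^{g(v)}$ with $g:\mathbb F_2^d\to\mathbb F_2$, where $x_j=(-1)^{v_j}$. We first express it as a short product of large matrices. The idea of using the set of all truth tables as a state space is due to Potechin [24].

Consider the space with orthonormal basis $e_\varphi$, indexed by all $\varphi:\mathbb F_2^d\to\mathbb F_2$. Its dimension is $D=2^{2^d}$. Define the symmetric involutions
$$T_je_\varphi=e_{\varphi(\cdot+e_j)},\qquad \Lambda e_\varphi=(-1)^{\varphi(0)}e_\varphi,\qquad\Gamma e_\varphi=e_{\varphi+g},$$
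and put $T^v=\prod_jT_j^{v_j}$. The matrix $T^v\Lambda T^v$ multiplies $e_\varphi$ by $(-1)^{\varphi(v)}$. Hence
$$(T^v\Lambda T^v\Gamma)^2=(-1)^{g(v)}I .$$

Absorbing $\Lambda$ and $\Gamma$ into neighboring factors, write the left side as $U_m(x)\cdots U_1(x)$ with $m=4d$. Each $U_i(x)$ is the product of a fixed orthogonal matrix and some
$$T_j^{v_j}=\tfrac12(I+T_j)+\tfrac12(I-T_j)\,x_j .$$
So $U_i(x)$ is orthogonal on the hypercube and linear in $(1,x)$, and its coefficients have total squared norm $D$.

Let $Z_g(x)\in\mathbb S^{mD}$ have the block $U_i(x)$ in position $(i+1,i)$ and its transpose in position $(i,i+1)$, with indices modulo $m$. Conjugating by the block-diagonal matrix of partial products of the $U_i$ turns it into $D$ copies of the adjacency matrix of an $m$-cycle, with one edge of sign $(-1)^{g(v)}$.

The eigenvalues of this cycle are $2\cos(2\pi i/m)$ for the sign $+$, and $2\cos((2i+1)\pi/m)$ for the sign $-$. Since $4$ divides $m$, the positive eigenvalues sum to $2\cot(\pi/m)$ and $2/\sin(\pi/m)$, respectively. The difference is $2\tan\frac\pi{2m}$. Therefore
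$$\frac{\operatorname{Tr}\,(Z_{g+1}(x))_+-\operatorname{Tr}\,(Z_g(x))_+}{2D\tan\frac{\pi}{2m}}=(-1)^{g(v)} .$$

The left side is a two-layer spectral network with hidden representation $Z_{g+1}\oplus Z_g$. It has $\|W_1\|^2=4mD$ and $\|W_2\|^2=2mD/(2D\tan\frac\pi{2m})^2$. After balancing the two layers,
$$\|\mathbf W\|^2=2P(\mathbf W)=\frac{2\sqrt2\,m}{\tan\frac\pi{2m}}\le\frac{4\sqrt2}{\pi}\,m^2\le29d^2 .\qquad∎$$
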